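# Efficient Residual Correlation and Copula Inference without Sample Splitting under Additive Noise Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Ma and Li (2026) proved that, under the Gaussian additive noise model, the Pearson correlation of cross-fitted residuals is semiparametrically efficient when both regression estimators converge faster than $n^{-1/4}$. We show that neither cross-fitting nor Gaussian errors are needed. The regressions may be fitted on the full sample by arbitrary algorithms, with no entropy, smoothness or stability condition, provided that neither algorithm sees the other response. For Gaussian errors we give an exact finite-sample identity for the Pearson estimator, and a necessary and sufficient condition for its efficiency when the fits are consistent. An in-sample error of $o_p(n^{-1/4})$ is enough, and a linear smoothing error common to both fits may vanish arbitrarily slowly. For non-Gaussian errors, the Pearson estimator keeps its oracle behavior if and only if the errors have linear regressions on each other. Rank statistics do not need this restriction, and the normal scores correlation is efficient under a Gaussian copula with unknown margins. Finally, the whole empirical copula of the in-sample residuals is equivalent to that of the true errors, under rate conditions that we show to be sharp.

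## 1 Introduction

Let $X$ and $Y$ be real responses and let $\mathbf Z$ be a covariate. We study the hypothesis
$$H_0:\ X\perp\!\!\!\perp Y\mid \mathbf Z, \tag{1}$$
and the estimation of the dependence that remains when it fails. Under the additive noise model (ANM),
$$X=m_x(\mathbf Z)+\epsilon_x,\qquad Y=m_y(\mathbf Z)+\epsilon_y,\qquad (\epsilon_x,\epsilon_y)\perp\!\!\!\perp\mathbf Z, \tag{2}$$
both problems concern the joint law of the errors. The usual procedure fits the two regressions and treats the residuals as if they were the errors.

Tang, Ma and Li (2026) justified this procedure under the Gaussian additive noise model (GANM). Their main theorem states that the residual Pearson correlation is efficient if the regressions are cross-fitted and have $L_2$ errors $o_p(n^{-1/4})$. They also simulated the estimator that uses all observations in both steps. It often had smaller bias and better coverage, but their theory does not cover it.

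The difficulty is that a fitted value depends on the error of its own observation. For a general algorithm this creates a bias of first order in the regression error. The standard remedies are to split the sample (Chernozhukov et al. 2018), to confine the fits to a class of small entropy, or to assume leave-one-out stability (Chen, Syrgkanis and Austern 2022). None of these is needed under the null hypothesis (1), as Shah and Peters (2020) showed by conditioning on one response at a time. See Petersen and Hansen (2021) for partial copulas and Niu et al. (2024) for local alternatives. Under fixed alternatives, however, the in-sample residual covariance can have a first-order bias.

We show that this bias cancels, under fixed alternatives as well, for correlations and copulas. The results are as follows.

1. Under GANM, the full-sample Pearson estimator is efficient for arbitrary algorithms with in-sample error $o_p(n^{-1/4})$, and under a weaker condition that allows slower rates (Theorem 1). The efficiency theorem of Tang, Ma and Li is a special case.
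2. For non-Gaussian errors, we characterize the error laws under which the Pearson estimator keeps its oracle behavior (Corollary 1). Smooth rank statistics keep it much more generally, and give an efficient estimator under a Gaussian copula with unknown margins (Theorem 2).
3. The residual empirical copula is equivalent to its oracle version (Theorem 3). In terms of the in-sample $L_2$ error, the required rates are $n^{-1/4}$, $n^{-3/10}$ and $n^{-3/8}$ for equivalence in $L_1$, $L_2$ and the supremum norm. These exponents are sharp (Theorem 4).

The closest work on non-Gaussian errors is the theory of residual copulas, developed by Gijbels, Omelka and Veraverbeke (2015), Portier and Segers (2018), Neumeyer, Omelka and Hudecová (2019), and Zhao, Gijbels and Van Keilegom (2022). Oracle equivalence is known there for particular estimators, or under smoothness and entropy conditions on the fitted functions. To our knowledge, it has not been proved from a bound on the error alone. Our proofs extend the conditioning argument of Shah and Peters to dependent errors. They combine it with orthogonality to changes of the margins, a property that underlies the efficiency theorem of Klaassen and Wellner (1997).

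A different line of work weakens the rate conditions by using a known class for the regression functions (Robins et al. 2008; Aronow and Lopatto 2026; Gu 2026). We assume no such class, and we do not claim to improve those rates.

Section 2 defines the model and the estimators. Section 3 presents the efficiency theory and the resulting tests. The proofs are collected in the Supplementary Materials.

## 2 Model and Test Construction

### 2.1 Additive Noise Model and Separate Fitting

We observe $n$ independent copies $(X_i,Y_i,\mathbf Z_i)$ from (2), where $\mathbf Z$ takes values in any measurable space. GANM is the case in which the errors are centered and jointly normal, with variances $\sigma_x^2,\sigma_y^2>0$ and correlation $\rho\in(-1,1)$. The efficient influence function for $\rho$ is then $\phi_\rho(\epsilon_x/\sigma_x,\epsilon_y/\sigma_y)$, where
$$\phi_\rho(s,t)=st-\frac\rho2(s^2+t^2).$$
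It has mean zero and variance $(1-\rho^2)^2$ (Tang, Ma and Li 2026, Proposition 3).

Write $\widehat\epsilon_{xi}=X_i-\widehat m_x(\mathbf Z_i)$ and $\widehat\epsilon_{yi}=Y_i-\widehat m_y(\mathbf Z_i)$. Let $\mathcal I$ be a $\sigma$-field that is independent of the $n$ error pairs and contains $\mathbf Z_1,\dots,\mathbf Z_n$. It may also contain auxiliary data and random seeds. The following condition is assumed throughout.

**Condition 1 (separate fitting).** The vector $\widehat\epsilon_x$ is a measurable function of $X_1,\dots,X_n$ and $\mathcal I$. The vector $\widehat\epsilon_y$ is a measurable function of $Y_1,\dots,Y_n$ and $\mathcal I$.

Each algorithm may therefore select variables, tune itself and form ensembles on the full sample. Let $\mathcal F_x$ be generated by $\mathcal I$ and $\epsilon_{x1},\dots,\epsilon_{xn}$, and define $\mathcal F_y$ likewise. Then $\widehat\epsilon_x$ is $\mathcal F_x$-measurable and $\widehat\epsilon_y$ is $\mathcal F_y$-measurable.

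For $a,b\in\mathbb R^n$ and $1\le q<\infty$, put
$$\langle a,b\rangle=\frac1n\sum_i a_ib_i,\qquad \|a\|_q=\Big(\frac1n\sum_i|a_i|^q\Big)^{1/q},\qquad \|a\|_\infty=\max_i|a_i|,$$
and $\|a\|=\|a\|_2$. In a vector expression, a variable or function stands for its $n$ sample values. Thus $\|\widehat m_x-m_x\|$ is the in-sample error. For a random $b_n$, the notation $O_p(b_n)$ means $b_n\,O_p(1)$.

### 2.2 Residual Correlation and Residual Rank Estimators

Assuming that the residual vectors are nonzero, the residual correlation estimator is
$$\widehat\rho=\frac{\langle\widehat\epsilon_x,\widehat\epsilon_y\rangle}{\|\widehat\epsilon_x\|\,\|\widehat\epsilon_y\|}.$$
The subscript "orc" will denote a statistic computed from the true errors.

Let $\widehat R_{xi}$ be the rank of $\widehat\epsilon_{xi}$, with ties broken by index, and let $R_{xi}$ be the rank of $\epsilon_{xi}$. Define $\widehat R_{yi}$ and $R_{yi}$ likewise. With $s_k=\Phi^{-1}\{k/(n+1)\}$, the normal scores correlation and the residual empirical copula are
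$$\widehat\rho_{\rm ns}=\frac{\sum_i s_{\widehat R_{xi}}s_{\widehat R_{yi}}}{\sum_k s_k^2},\qquad \widehat C(k,l)=\frac1n\sum_i 1\{\widehat R_{xi}\le k,\ \widehat R_{yi}\le l\},\quad 1\le k,l\le n.$$

For rank statistics we measure the quality of a fit by rearranging the true errors in the order of the residuals. With $\epsilon_{x(k)}$ denoting order statistics, set
$$\widetilde\epsilon_{xi}=\epsilon_{x(\widehat R_{xi})},\qquad \eta_q=\|\widetilde\epsilon_x-\epsilon_x\|_q+\|\widetilde\epsilon_y-\epsilon_y\|_q .$$
Sorting is a contraction in every $\ell_q$ norm, so $\|\widetilde\epsilon_x-\widehat\epsilon_x\|_q\le\|\epsilon_x-\widehat\epsilon_x\|_q$. Hence
$$\eta_q\le 2\|\widehat m_x-m_x\|_q+2\|\widehat m_y-m_y\|_q,\qquad 1\le q\le\infty. \tag{3}$$
Strictly increasing distortions of the residuals leave $\eta_q$ unchanged. The results on ranks do not require the errors to have any moments.

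## 3 Semiparametric Efficiency Theory

### 3.1 Orthogonality to Overfitting

We first determine which averages are insensitive to overfitting. Let $\xi=T_x(\epsilon_x)$ and $\zeta=T_y(\epsilon_y)$ be square-integrable functions of the errors. Let $\psi:\mathbb R^2\to\mathbb R$ have a Lipschitz gradient, and consider the condition
$$E\{\partial_1\psi(\xi,\zeta)\mid\epsilon_x\}=0,\qquad E\{\partial_2\psi(\xi,\zeta)\mid\epsilon_y\}=0. \tag{4}$$
With sample splitting, only the unconditional means of these derivatives would have to vanish.

**Proposition 1.** *Put $D_n(u,v)=n^{-1}\sum_i\{\psi(u_i,v_i)-\psi(\xi_i,\zeta_i)\}$.*

*(a) If (4) holds, then for any $\mathcal F_x$-measurable $u$ and any $\mathcal F_y$-measurable $v$,*
$$D_n(u,v)=O_p\Big\{\|u-\xi\|^2+\|v-\zeta\|^2+n^{-1}E\max_i(\xi_i^2+\zeta_i^2)\Big\}.$$

*(b) If the first equality in (4) fails, there is a constant $c>0$ with the following property. For any positive $c_n\to0$, some $\mathcal F_x$-measurable $u$ satisfies $\|u-\xi\|_\infty\le c_n$ and $D_n(u,\zeta)=c_n\{c+o_p(1)\}$. The symmetric statement holds for the second equality.*

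The two derivatives of $\phi_\rho$ at the standardized errors are $\zeta-\rho\xi$ and $\xi-\rho\zeta$. This leads to the following characterization.

**Corollary 1.** *Suppose that the errors have mean zero, positive variances and finite fourth moments. The following are equivalent.*

*(i) $\widehat\rho-\widehat\rho_{\rm orc}=o_p(n^{-1/2})$ for all fits with $\|\widehat m_x-m_x\|+\|\widehat m_y-m_y\|=o_p(n^{-1/4})$.*

*(ii) $E(\epsilon_y\mid\epsilon_x)$ is linear in $\epsilon_x$, and $E(\epsilon_x\mid\epsilon_y)$ is linear in $\epsilon_y$.*

*If (ii) fails, then $n^{1/2}|\widehat\rho-\rho|\to\infty$ in probability for some fits whose uniform errors are $O(n^{-1/2}\log n)$.*

### 3.2 Asymptotic Expansion and Efficiency under Gaussian Errors

Under GANM more can be said. In this subsection $\xi=\epsilon_x/\sigma_x$ and $\zeta=\epsilon_y/\sigma_y$, and $\rho$ may depend on $n$. Let $S$ be an $\mathcal I$-measurable $n\times n$ matrix such that
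$$\|S\|_{\rm op}=O_p(1),\qquad {\rm tr}(S^\top S)=o_p(n). \tag{5}$$
The matrix $S$ appears only in the analysis, and $S=0$ is the main case. With $A=I-S$, define
$$d_x=\frac{\|A\xi\|}{\|\widehat\epsilon_x\|}\,\widehat\epsilon_x-A\xi,\qquad d_y=\frac{\|A\zeta\|}{\|\widehat\epsilon_y\|}\,\widehat\epsilon_y-A\zeta,$$
$$B_n=\langle d_x,d_y\rangle-\frac\rho2\big(\|d_x\|^2+\|d_y\|^2\big).$$
These quantities depend on the residual vectors only through their directions.

**Theorem 1.** *Assume GANM and Condition 1.*

*(a) Take $S=0$. For every $n$ there are standard normal variables $N_x$ and $N_y$, possibly dependent, such that*
$$\|\xi\|\,\|\zeta\|\,(\widehat\rho-\widehat\rho_{\rm orc})=B_n+\Big(\frac{1-\rho^2}{n}\Big)^{1/2}\big(\|d_x\|N_x+\|d_y\|N_y\big). \tag{6}$$

*(b) Suppose that $S$ satisfies (5) and $\|d_x\|+\|d_y\|=o_p(1)$. Then the efficient expansion*
$$n^{1/2}(\widehat\rho-\rho)=n^{-1/2}\sum_{i=1}^n\phi_\rho(\xi_i,\zeta_i)+o_p(1) \tag{7}$$
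*holds if and only if $B_n=o_p(n^{-1/2})$.*

*(c) In particular, (7) holds if some $S$ satisfying (5) has*
$$\|\widehat m_x-m_x-S\epsilon_x\|=o_p(n^{-1/4}),\qquad \|\widehat m_y-m_y-S\epsilon_y\|=o_p(n^{-1/4}). \tag{8}$$

**Remark 1 (Cross-fitting as a special case).** Apply (c) with $S=0$ to each half of a sample, placing the other half in $\mathcal I$. By Markov's inequality, an $L_2(P_{\mathbf Z})$ error of $o_p(n^{-1/4})$ implies (8). Averaging the two expansions gives Theorem 1 of Tang, Ma and Li (2026), with remainder $o_p(1)$.

Their statement displays the remainder $O_p(n^{-1/2})$, which their hypothesis does not imply. If $\rho=0$ and both fits are off by the constant $n^{-1/4}/\log n$, the remainder is of order $(\log n)^{-2}$. Their efficiency conclusion is unaffected.

For fits trained on the evaluation sample, (8) concerns the in-sample error. It does not follow from an out-of-sample rate.

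**Remark 2 (The sample moments need not be root-$n$ consistent).** Take unit variances, $\rho\ne0$, $\widehat\epsilon_y=\epsilon_y$ and $\widehat\epsilon_x=\epsilon_x+n^{-1/3}{\rm sign}(\epsilon_x)$. Both $\|\widehat\epsilon_x\|^2$ and $\langle\widehat\epsilon_x,\widehat\epsilon_y\rangle$ have biases of order $n^{-1/3}$, yet $\widehat\rho$ is efficient. Theorem 1 therefore cannot be proved by treating the three sample moments one at a time. Condition 1 cannot simply be dropped either: adding $n^{-1/3}\epsilon_y$ to $\widehat\epsilon_x$ shifts $\widehat\rho$ by order $n^{-1/3}$.

**Remark 3 (Slower rates).** Start from arbitrary separate fits $\check m_x,\check m_y$ and smooth their residuals with the same matrix $S$, so that $\widehat m_x=\check m_x+S(X-\check m_x)$. Then
$$\widehat m_x-m_x-S\epsilon_x=(I-S)(\check m_x-m_x).$$
Only the part of the first-stage error that $S$ fails to reproduce must be $o_p(n^{-1/4})$. The total error may vanish arbitrarily slowly. When $\check m_x=\check m_y=0$ and $S$ is a projection, this is the familiar behavior of undersmoothed series estimators (Donald and Newey 1994).

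### 3.3 Efficiency under Non-Gaussian Errors

By Corollary 1, the Pearson estimator is vulnerable to overfitting under most error laws. Ranks remove the problem, because the margins of the ranked data cannot change.

Let the errors have continuous distribution functions $F_x,F_y$. Put $T_x=\Phi^{-1}\circ F_x$ and $T_y=\Phi^{-1}\circ F_y$, and let $\xi=T_x(\epsilon_x)$ and $\zeta=T_y(\epsilon_y)$. We assume that $T_x$ and $T_y$ are Lipschitz on $\mathbb R$. This holds for normal margins. It also holds whenever $0<F<1$ and $F'\le C\min(F,1-F)$, which covers logistic, Laplace and Student margins, including the Cauchy law.

**Theorem 2.** *Assume (2), Condition 1, and that $T_x,T_y$ are Lipschitz.*

*(a) Let $J:\mathbb R^2\to\mathbb R$ have a Lipschitz gradient. Suppose that*
$$E\{\partial_1J(\xi,\zeta)\mid\epsilon_x\}=g_x(\xi),\qquad E\{\partial_2J(\xi,\zeta)\mid\epsilon_y\}=g_y(\zeta)$$
*for Lipschitz functions $g_x,g_y$. Let $G_x,G_y$ be their antiderivatives with $EG_x(\xi)=EG_y(\zeta)=0$. Then*
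$$\frac1n\sum_iJ\big(s_{\widehat R_{xi}},s_{\widehat R_{yi}}\big)=\frac1n\sum_i\{J(\xi_i,\zeta_i)-G_x(\xi_i)-G_y(\zeta_i)\}+O_p\Big(\eta_2^2+\frac{\log n}n\Big).$$

*(b) If the errors have a Gaussian copula with parameter $\rho\in(-1,1)$, then*
$$\widehat\rho_{\rm ns}-\rho=\frac1n\sum_i\phi_\rho(\xi_i,\zeta_i)+O_p\Big(\eta_2^2+\frac{\log n}n\Big). \tag{9}$$
*Hence $\widehat\rho_{\rm ns}$ is semiparametrically efficient when $\eta_2=o_p(n^{-1/4})$.*

The leading term in (a) is the classical one for rank statistics of the true errors (Ruymgaart, Shorack and van Zwet 1972). By (3), part (b) gives the efficiency conclusion of Tang, Ma and Li with the same variance and the same rate exponent. It does so in a larger model and without splitting.

### 3.4 The Residual Empirical Copula

We now drop all parametric assumptions on the errors.

**Condition 2.** The conditional distribution functions
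$$F_{y|x}(t\mid s)=P(\epsilon_y\le t\mid\epsilon_x=s),\qquad F_{x|y}(s\mid t)=P(\epsilon_x\le s\mid\epsilon_y=t)$$
have versions that are $L$-Lipschitz in each argument.

GANM satisfies this condition. Under $H_0$ it requires only bounded error densities. For a function $H$ on $\{1,\dots,n\}^2$, write $\|H\|_{L_r}=\{n^{-2}\sum_{k,l}|H(k,l)|^r\}^{1/r}$, and let $\|H\|_{L_\infty}$ be the maximum of $|H|$.

**Theorem 3.** *Assume (2) and Conditions 1 and 2.*

*(a) Let $1\le q\le\infty$. If $\eta_q=o_p(n^{-(1+1/q)/4})$, then $n^{1/2}\|\widehat C-\widehat C_{\rm orc}\|_{L_\infty}=o_p(1)$.*

*(b) Let $1\le r<\infty$. If $\eta_2=o_p(n^{-3r/(8r+4)})$, then $n^{1/2}\|\widehat C-\widehat C_{\rm orc}\|_{L_r}=o_p(1)$.*

*(c) If $\eta_2=o_p(n^{-1/4})$, then Spearman's rho and Kendall's tau of the residuals differ from those of the errors by $o_p(n^{-1/2})$.*

Part (a) applies with a uniform in-sample error of $o_p(n^{-1/4})$, or with an $L_2$ error of $o_p(n^{-3/8})$. In either case, weak convergence of the oracle empirical copula process (Segers 2012) carries over to the residual process.

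**Remark 4 (Other regression models).** The proofs of Theorems 2 and 3 use (2) only through two facts. The error pairs are i.i.d. and independent of $\mathcal I$, and the residual vectors are measurable with respect to $\mathcal F_x$ and $\mathcal F_y$. The theorems therefore also hold for separately standardized residuals in location-scale models.

### 3.5 Sharpness of the Rate Conditions

The exponents above cannot be improved, even for Gaussian errors.

**Theorem 4.** *Consider GANM with unit variances and $m_x=m_y=0$.*

*(a) Let $\mathbf Z\sim N(0,1)$ and $\widehat m_x(z)=\widehat m_y(z)=n^{-1/4}z$. Then both $n^{1/2}(\widehat\rho-\rho)$ and $n^{1/2}(\widehat\rho_{\rm ns}-\rho)$ converge in distribution to $N\{1-\rho,(1-\rho^2)^2\}$.*

*(b) Let $\rho\ne0$ and $n^{-1/4}\le w_n\to0$. There are fits satisfying Condition 1 and a constant $c>0$ such that, for all $q,r\in[1,\infty]$,*
$$\widehat m_y=m_y,\qquad\|\widehat m_x-m_x\|_q=O_p\big(w_n^{1+1/q}\big),\qquad P\big(\|\widehat C-\widehat C_{\rm orc}\|_{L_r}\ge c\,w_n^{2+1/r}\big)\to1.$$

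Taking $w_n=n^{-1/4}$ shows that $o_p$ cannot be replaced by $O_p$ in the hypothesis of Theorem 3(a). Taking $w_n=n^{-r/(4r+2)}$ shows the same for Theorem 3(b).

### 3.6 Asymptotic Distribution and Statistical Inference

Let $\bar\rho$ denote $\widehat\rho$ under Theorem 1(c), or $\widehat\rho_{\rm ns}$ under Theorem 2(b) with $\eta_2=o_p(n^{-1/4})$. For fixed $\rho$,
$$n^{1/2}(\bar\rho-\rho)\xrightarrow{d}N\{0,(1-\rho^2)^2\}.$$
The interval $\bar\rho\pm n^{-1/2}z_{1-\alpha/2}(1-\bar\rho^2)$ therefore has asymptotic coverage $1-\alpha$. The test that rejects (1) when $n^{1/2}|\bar\rho|>z_{1-\alpha/2}$ has asymptotic level $\alpha$. Under GANM with $\rho=O(n^{-1/2})$, Theorem 1(b) shows that the test based on $\widehat\rho$ has the oracle's local power whenever both fits are consistent in sample and the product of their errors is $o_p(n^{-1/2})$.

For general errors, put $\Pi(k,l)=kl/n^2$ and reject (1) for large values of $n^{1/2}\|\widehat C-\Pi\|_{L_r}$. The oracle statistic is distribution-free under $H_0$, so its critical values can be simulated from random permutations. Under the corresponding rate condition of Theorem 3, the same critical values give asymptotic level $\alpha$ for the residual statistic. The test is then consistent against every dependent error law satisfying Condition 2.

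## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Chen, Q., Syrgkanis, V. and Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. *Advances in Neural Information Processing Systems* 35.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1–C68.

Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. *Journal of Multivariate Analysis* 50, 30–40.

Gijbels, I., Omelka, M. and Veraverbeke, N. (2015). Estimation of a copula when a covariate affects only marginal distributions. *Scandinavian Journal of Statistics* 42, 1109–1126.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

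Klaassen, C. A. J. and Wellner, J. A. (1997). Efficient estimation in the bivariate normal copula model: normal margins are least favourable. *Bernoulli* 3, 55–77.

Neumeyer, N., Omelka, M. and Hudecová, Š. (2019). A copula approach for dependence modeling in multivariate nonparametric time series. *Journal of Multivariate Analysis* 171, 139–162.

Niu, Z., Chakraborty, A., Dukes, O. and Katsevich, E. (2024). Reconciling model-X and doubly robust approaches to conditional independence testing. *Annals of Statistics* 52, 895–921.

Petersen, L. and Hansen, N. R. (2021). Testing conditional independence via quantile regression based partial copulas. *Journal of Machine Learning Research* 22(70), 1–47.

Portier, F. and Segers, J. (2018). On the weak convergence of the empirical conditional copula under a simplifying assumption. *Journal of Multivariate Analysis* 166, 160–181.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, 335–421. IMS.

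Ruymgaart, F. H., Shorack, G. R. and van Zwet, W. R. (1972). Asymptotic normality of nonparametric tests for independence. *Annals of Mathematical Statistics* 43, 1122–1135.

Segers, J. (2012). Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. *Bernoulli* 18, 764–782.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* 48, 1514–1538.

Tang, Y., Ma, Y. and Li, B. (2026). Semiparametric efficiency of residual correlation testing under Gaussian additive noise models. arXiv:2606.01011.

Zhao, Y., Gijbels, I. and Van Keilegom, I. (2022). Parametric copula adjusted for non- and semiparametric regression. *Annals of Statistics* 50, 754–780.

## Supplementary Materials

## S.1 Proofs

We repeatedly use the following fact. Given $\mathcal F_x$, the variables $\epsilon_{y1},\dots,\epsilon_{yn}$ are independent, and $\epsilon_{yi}$ has its conditional law given $\epsilon_{xi}$. The symmetric statement holds given $\mathcal F_y$.

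For $u,v\in\mathbb R^n$, write $\Psi(u,v)=n^{-1}\sum_i\phi_\rho(u_i,v_i)$. If $u,v\neq0$, expanding the square gives
$$\|u\|\,\|v\|\left\{\frac{\langle u,v\rangle}{\|u\|\,\|v\|}-\rho\right\}=\Psi(u,v)+\frac\rho2\big(\|u\|-\|v\|\big)^2. \tag{S.1}$$

**Proof of Proposition 1.** Let $L$ be the Lipschitz constant of $\nabla\psi$, and put $a=u-\xi$ and $b=v-\zeta$. By Taylor's formula,
$$|D_n(u,v)-I_x-I_y|\le\frac L2\big(\|a\|^2+\|b\|^2\big), \tag{S.2}$$
where $I_x=n^{-1}\sum_ia_i\partial_1\psi(\xi_i,\zeta_i)$ and $I_y=n^{-1}\sum_ib_i\partial_2\psi(\xi_i,\zeta_i)$.

(a) Given $\mathcal F_x$, the vector $a$ is fixed. The summands of $I_x$ are then independent, and they are centered by (4). Put $V=E(\max_i\zeta_i^2\mid\mathcal F_x)$. Since $|\partial_1\psi(\xi_i,\zeta_i)-\partial_1\psi(\xi_i,0)|\le L|\zeta_i|$,
$${\rm var}(I_x\mid\mathcal F_x)\le L^2\|a\|^2V/n.$$
The conditional Chebyshev inequality gives
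$$I_x=O_p\{\|a\|(V/n)^{1/2}\}=O_p(\|a\|^2+V/n).$$
By Markov's inequality, $V=O_p(E\max_i\zeta_i^2)$. Conditioning on $\mathcal F_y$ treats $I_y$ in the same way, and (S.2) gives the result.

(b) Let $g(\epsilon_x)=E\{\partial_1\psi(\xi,\zeta)\mid\epsilon_x\}$ and $c=E|g(\epsilon_x)|>0$. Take $u_i=\xi_i+c_n\,{\rm sign}\,g(\epsilon_{xi})$. By the law of large numbers, $I_x/c_n\to c$ in probability. Also $I_y=0$, and the right side of (S.2) is $O(c_n^2)$. ∎

**Proof of Corollary 1.** Take $\xi=\epsilon_x/\sigma_x$, $\zeta=\epsilon_y/\sigma_y$ and $\psi=\phi_\rho$. Then (4) is equivalent to (ii). Finite fourth moments give
$$\Psi(\xi,\zeta)=O_p(n^{-1/2}),\qquad \|\xi\|-\|\zeta\|=O_p(n^{-1/2}),\qquad E\max_i(\xi_i^2+\zeta_i^2)=o(n^{1/2}).$$
Let $u=\widehat\epsilon_x/\sigma_x$ and $v=\widehat\epsilon_y/\sigma_y$, with $\|u-\xi\|+\|v-\zeta\|=o_p(n^{-1/4})$. Then $\|u\|\,\|v\|=1+o_p(1)$ and $(\|u\|-\|v\|)^2=o_p(n^{-1/2})$. By (S.1),
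$$\widehat\rho-\rho=\Psi(\xi,\zeta)+\{1+o_p(1)\}D_n(u,v)+o_p(n^{-1/2}).$$
The same expansion holds for $\widehat\rho_{\rm orc}$ with $D_n=0$. Under (ii), Proposition 1(a) gives $D_n(u,v)=o_p(n^{-1/2})$, which proves (i). If (ii) fails, Proposition 1(b) with $c_n=n^{-1/2}\log n$ gives fits for which $n^{1/2}D_n\to\infty$ in probability. ∎

**Proof of Theorem 1.** Put $u=A\xi+d_x$ and $v=A\zeta+d_y$. These are positive multiples of the residual vectors, and $\|u\|=\|A\xi\|$, $\|v\|=\|A\zeta\|$. Since $\Psi$ is quadratic and $\Psi(d_x,d_y)=B_n$,
$$\Psi(u,v)=\Psi(A\xi,A\zeta)+\langle\zeta-\rho\xi,A^\top d_x\rangle+\langle\xi-\rho\zeta,A^\top d_y\rangle+B_n.$$
The vector $A^\top d_x$ is $\mathcal F_x$-measurable. The vector $\zeta-\rho\xi$ is $N\{0,(1-\rho^2)I\}$ and independent of $\mathcal F_x$. The first inner product is therefore conditionally normal with mean zero and variance $(1-\rho^2)\|A^\top d_x\|^2/n$. Treating the second in the same way, we obtain standard normal $N_x,N_y$ such that
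$$\Psi(u,v)=\Psi(A\xi,A\zeta)+B_n+\Big(\frac{1-\rho^2}n\Big)^{1/2}\big(\|A^\top d_x\|N_x+\|A^\top d_y\|N_y\big). \tag{S.3}$$

(a) Take $A=I$. Apply (S.1) to $(u,v)$ and to $(\xi,\zeta)$, and subtract. The squared terms cancel because the norms agree, and (S.3) gives (6).

(b) Write $A^\top A=O\,{\rm diag}(\lambda_1,\dots,\lambda_n)\,O^\top$ with $O$ orthogonal and $\mathcal I$-measurable. Since $A^\top A-I=S^\top S-S-S^\top$, condition (5) gives $\sum_j(\lambda_j-1)^2=o_p(n)$. Given $\mathcal I$, the pair $(\xi',\zeta')=(O^\top\xi,O^\top\zeta)$ has the same law as $(\xi,\zeta)$. Hence
$$\Psi(A\xi,A\zeta)-\Psi(\xi,\zeta)=\frac1n\sum_j(\lambda_j-1)\phi_\rho(\xi_j',\zeta_j')$$
has conditional mean zero and conditional variance $o_p(1/n)$.

The variables $\|A\xi\|^2$ and $\|A\zeta\|^2$ have the same conditional mean $n^{-1}\sum_j\lambda_j=1+o_p(1)$. Their conditional variances are $2n^{-2}\sum_j\lambda_j^2=O_p(1/n)$. It follows that $\|u\|\,\|v\|=1+o_p(1)$ and $(\|u\|-\|v\|)^2=O_p(1/n)$.

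The last term of (S.3) is $o_p(n^{-1/2})$, because $\|A\|_{\rm op}=O_p(1)$ and $\|d_x\|+\|d_y\|=o_p(1)$. Substituting into (S.1), and using $\Psi(\xi,\zeta)=O_p(n^{-1/2})$, we get
$$\widehat\rho-\rho=\Psi(\xi,\zeta)+\{1+o_p(1)\}B_n+o_p(n^{-1/2}).$$
This proves the equivalence.

(c) For vectors $a\ne0$ and $b$, the triangle inequality gives $\big\|(\|b\|/\|a\|)a-b\big\|\le2\|a-b\|$. Therefore
$$\|d_x\|\le2\|\widehat\epsilon_x/\sigma_x-A\xi\|=2\|\widehat m_x-m_x-S\epsilon_x\|/\sigma_x,$$
and likewise for $d_y$. Since $|B_n|\le\|d_x\|^2+\|d_y\|^2$, condition (8) and part (b) give (7). ∎

**Proof of Theorem 2.** We first record two facts about the scores. The first is
$$E\sum_k(\xi_{(k)}-s_k)^2=O(\log n). \tag{S.4}$$
Indeed, $(\Phi^{-1})'(p)\le C/\{p(1-p)\}$, so $\Phi^{-1}(p)$ is a Lipschitz function of $\log\{p/(1-p)\}$. The odds of the uniform order statistic $\Phi(\xi_{(k)})$ are distributed as $\Gamma_k/\Gamma'_{n+1-k}$, a ratio of independent gamma variables with the indicated shapes. Since $E\log^2(\Gamma_k/k)\le C/k$, the $k$th term in (S.4) is at most $C\{1/k+1/(n+1-k)\}$. Summing gives (S.4).

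The second fact is that any $G$ with a Lipschitz derivative satisfies
$$\frac1n\sum_kG(s_k)=EG(\xi)+O(n^{-1}\log n). \tag{S.5}$$
The left side is a Riemann sum for $G\circ\Phi^{-1}$, since $k/(n+1)\in[(k-1)/n,k/n]$. The total variation of $G\circ\Phi^{-1}$ on $[1/n,1-1/n]$ is $O(\log n)$, because $|G'(s)|\le C(1+|s|)$. This bounds the error from the interior cells. The two end cells contribute $O(n^{-1}\log n)$, because $|G(s)|\le C(1+s^2)$.

(a) Put $\psi(s,t)=J(s,t)-G_x(s)-G_y(t)$. This function has a Lipschitz gradient and satisfies (4). Let $u_i=s_{\widehat R_{xi}}$ and $v_i=s_{\widehat R_{yi}}$. Both vectors are permutations of $(s_1,\dots,s_n)$, so (S.5) gives
$$\frac1n\sum_iJ(u_i,v_i)=\frac1n\sum_i\psi(u_i,v_i)+O(n^{-1}\log n).$$
Since $T_x$ is nondecreasing, $T_x(\widetilde\epsilon_{xi})=\xi_{(\widehat R_{xi})}$. By (S.4) and the Lipschitz property of $T_x$,
$$\|u-\xi\|\le\Big\{\frac1n\sum_k(s_k-\xi_{(k)})^2\Big\}^{1/2}+\|T_x(\widetilde\epsilon_x)-T_x(\epsilon_x)\|=O_p\big\{(n^{-1}\log n)^{1/2}+\eta_2\big\}.$$
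The same bound holds for $\|v-\zeta\|$. Finally, $E\max_i(\xi_i^2+\zeta_i^2)=O(\log n)$. Proposition 1(a) now gives the expansion.

(b) Take $J(s,t)=st$. Then $g_x(s)=g_y(s)=\rho s$ and $G_x(s)=G_y(s)=\rho(s^2-1)/2$, so $\psi=\rho+\phi_\rho$. By (S.5), $n^{-1}\sum_ks_k^2=1+O(n^{-1}\log n)$. Part (a) gives (9).

For efficiency we use the submodel of Klaassen and Wellner (1997). Fix $m_x,m_y,T_x,T_y$, and let $(T_x(\epsilon_x),T_y(\epsilon_y))$ be centered bivariate normal with unrestricted covariance. This submodel lies in our model. Its information bound for $\rho$ is $(1-\rho^2)^2$, with efficient influence function $\phi_\rho$, and (9) attains it. ∎

**Proof of Theorem 3.** *Step 1: decomposition.* For $1\le k,l\le n$, put $s=\epsilon_{x(k)}$, $t=\epsilon_{y(l)}$ and
$$a_i=1\{\widehat R_{xi}\le k\}-1\{R_{xi}\le k\},\qquad b_i=1\{\widehat R_{yi}\le l\}-1\{R_{yi}\le l\}.$$
Then $\sum_ia_i=\sum_ib_i=0$. Condition 2 makes the margins $L$-Lipschitz, so the errors have no ties almost surely. Thus
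$$n(\widehat C-\widehat C_{\rm orc})(k,l)=\sum_ia_i1\{\epsilon_{yi}\le t\}+\sum_ib_i1\{\epsilon_{xi}\le s\}+\sum_ia_ib_i. \tag{S.6}$$
The last sum depends on both algorithms. We separate them through the inequality
$$|a_ib_i|\le|a_i|\,1\{|\epsilon_{yi}-t|\le|\epsilon_{xi}-s|\}+|b_i|\,1\{|\epsilon_{xi}-s|\le|\epsilon_{yi}-t|\}. \tag{S.7}$$
Define the $\mathcal F_x$-measurable quantities
$$N_k=\sum_i|a_i|,\qquad M_k=\sum_i|a_i|\,|\epsilon_{xi}-s|.$$

*Step 2: conditioning on one response.* Let $W_1,\dots,W_m$, with $m\le n$, be independent variables with continuous distribution functions. With probability at least $1-2n^{-3}$,
$$\sup_{z\in\mathbb R}\Big|\sum_{j\le m}\big[1\{W_j\le z\}-P(W_j\le z)\big]\Big|\le(2m\log n)^{1/2}+1. \tag{S.8}$$
To see this, choose points at which $\sum_jP(W_j\le z)$ equals $1,\dots,m-1$. Apply Hoeffding's inequality at each point, and use monotonicity between them.

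Given $\mathcal F_x$, apply (S.8) for every $k$ to four families:

- $\epsilon_{yi}$, over the indices with $a_i=1$;
- $\epsilon_{yi}$, over the indices with $a_i=-1$;
- $\epsilon_{yi}-|\epsilon_{xi}-s|$, over the indices with $a_i\neq0$;
- $\epsilon_{yi}+|\epsilon_{xi}-s|$, over the indices with $a_i\ne0$.

Put $h_k=2(2N_k\log n)^{1/2}+2$. With probability at least $1-8n^{-2}$, the following two bounds hold for all $k$ and all real $z$:
$$\Big|\sum_ia_i1\{\epsilon_{yi}\le z\}-\sum_ia_i\{F_{y|x}(z\mid\epsilon_{xi})-F_{y|x}(z\mid s)\}\Big|\le h_k, \tag{S.9}$$
$$\sum_i|a_i|\,1\{|\epsilon_{yi}-z|\le|\epsilon_{xi}-s|\}\le2LM_k+h_k. \tag{S.10}$$
In (S.9) we used $\sum_ia_i=0$. In (S.10) we used that $F_{y|x}$ is Lipschitz in its first argument. Since it is also Lipschitz in its second argument, the second sum in (S.9) is at most $LM_k$ in absolute value.

The bounds are uniform in $z$, so we may take $z=t$. Repeat the argument with $x$ and $y$ exchanged, and substitute into (S.6) and (S.7). With probability at least $1-16n^{-2}$, for all $k,l$,
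$$|\widehat C-\widehat C_{\rm orc}|(k,l)\le e_x(k)+e_y(l),\qquad e_x(k)=\frac{3LM_k+2h_k}{n}, \tag{S.11}$$
where $e_y$ is defined symmetrically.

*Step 3: bounds on $N_k$ and $M_k$.* Put $\Delta_i=|\widetilde\epsilon_{xi}-\epsilon_{xi}|$. If $a_i\ne0$, then $s$ lies between $\epsilon_{xi}$ and $\widetilde\epsilon_{xi}$, so $|\epsilon_{xi}-s|\le\Delta_i$. By the Dvoretzky–Kiefer–Wolfowitz inequality, there is $\kappa_n=O_p(1)$ such that
$$\text{every interval of length }\ell\text{ contains at most }nL\ell+\kappa_nn^{1/2}\text{ of the }\epsilon_{xi}. \tag{S.12}$$

Let $w=\max\{\eta_q^{q/(q+1)},n^{-1/2}\}$, where the exponent is $1$ if $q=\infty$. At most $(2L+\kappa_n)nw$ indices have $|\epsilon_{xi}-s|\le w$. Every other index with $a_i\ne0$ has $\Delta_i>w$. For $q=\infty$ there are no such indices. For $q<\infty$,
$$\sum_i1\{\Delta_i>w\}\le\frac{n\eta_q^q}{w^q}\le nw,\qquad\sum_i\Delta_i1\{\Delta_i>w\}\le\frac{n\eta_q^q}{w^{q-1}}\le nw^2.$$
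Consequently,
$$\max_kN_k/n=O_p(w),\qquad\max_kM_k/n=O_p(w^2). \tag{S.13}$$

For a fixed $i$, exactly $|\widehat R_{xi}-R_{xi}|$ values of $k$ have $a_i\ne0$. By (S.12), this number is at most $nL\Delta_i+\kappa_nn^{1/2}$. Hence
$$\frac1{n^2}\sum_kM_k\le L\eta_2^2+\kappa_nn^{-1/2}\eta_2=O_p(\eta_2^2+n^{-1}). \tag{S.14}$$

*Step 4: conclusion.* Under each hypothesis of the theorem, the corresponding $w$ is $o_p(n^{-1/6})$. So (S.13) gives $\max_kh_k/n=o_p(n^{-1/2})$.

In (a), $w=o_p(n^{-1/4})$, and the claim follows from (S.11) and (S.13).

In (b), put $\bar\eta=\max(\eta_2,n^{-1/2})$. Using (S.13) with $q=2$, together with (S.14),
$$\Big\{\frac1n\sum_k(M_k/n)^r\Big\}^{1/r}=O_p\big\{(\bar\eta^2)^{1/r}(\bar\eta^{4/3})^{1-1/r}\big\}=O_p\big(\bar\eta^{(4r+2)/(3r)}\big)=o_p(n^{-1/2}).$$
The claim follows from (S.11).

In (c), (S.14) shows that the averages of $e_x$ and $e_y$ are $o_p(n^{-1/2})$. Spearman's rho is an affine function of $n^{-2}\sum_{k,l}\widehat C(k,l)$ with slope tending to $12$, so (S.11) gives the result for it.

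For Kendall's tau, let $\mu$ and $\mu_{\rm orc}$ be the empirical measures of the residual and oracle rank pairs. The residual statistic equals $4\int\widehat C\,d\mu-1+O(1/n)$. Both measures have uniform margins on $\{1,\dots,n\}$, so inclusion–exclusion gives
$$\int\widehat C_{\rm orc}\,d\mu=\int\widehat C\,d\mu_{\rm orc}+O(1/n).$$
The residual and oracle statistics therefore differ by
$$4\int(\widehat C-\widehat C_{\rm orc})\,d(\mu+\mu_{\rm orc})+O(1/n).$$
By (S.11) and the uniform margins, this is $o_p(n^{-1/2})$. ∎

**Proof of Theorem 4.** (a) The residual pairs are i.i.d. centered normal, with correlation
$$\rho_n=\frac{\rho+n^{-1/2}}{1+n^{-1/2}}.$$
Both estimators are oracle estimators for this law. Apply (7) and (9) with exact fits; the constants in their proofs are uniform in $\rho$. Since $n^{1/2}(\rho_n-\rho)\to1-\rho$, the claim follows.

(b) Write $w=w_n$, $K=\lceil nw\rceil$ and $k_0=\lfloor n/2\rfloor$. Take $\widehat\epsilon_y=Y$. Obtain $\widehat\epsilon_x$ from $X$ by reversing the order of the $2K$ central observations:
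$$\widehat\epsilon_{xi}=X_{(2k_0+1-R_{xi})}\quad\text{if }k_0-K<R_{xi}\le k_0+K,$$
and $\widehat\epsilon_{xi}=X_i$ otherwise. These fits satisfy Condition 1.

Because $w\gg n^{-1/2}$, the central observations lie in $[-Cw,Cw]$ with probability tending to one. Hence $\|\widehat m_x-m_x\|_q=O_p(w^{1+1/q})$.

Use the notation of the preceding proof, in which now $b_i=0$. Consider $|k-k_0|\le K/2$ and $n/4\le l\le3n/4$. Then $K\le N_k\le2K$. The statements below hold simultaneously for all such $k,l$, with probability tending to one.

By (S.12), if $c_1>0$ is small enough, at most $K/2$ observations lie within $c_1w$ of $s$. Thus $M_k\ge c_1nw^2/2$. Moreover, $|t|\le1$ and $|s|\le1$, and $|\epsilon_{xi}|\le1$ whenever $a_i\ne0$.

The function
$$z\mapsto F_{y|x}(t\mid z)=\Phi\{(t-\rho z)/(1-\rho^2)^{1/2}\}$$
is monotone. Since $\rho\neq0$, the absolute value of its slope is at least some $c_2>0$ for $|z|,|t|\le1$. Also $a_i(\epsilon_{xi}-s)\ge0$ for every $i$. All terms of the second sum in (S.9) therefore have the same sign, and that sum has absolute value at least $c_2M_k$.

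Finally, $h_k=O\{(nw\log n)^{1/2}\}=o(nw^2)$, because $w\ge n^{-1/4}$. By (S.6) and (S.9),
$$|\widehat C-\widehat C_{\rm orc}|(k,l)\ge c_1c_2w^2/4.$$
These pairs $(k,l)$ make up a fraction at least $w/4$ of the grid for large $n$. The lower bound on every $L_r$ norm follows. ∎
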